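# The Exact Price of Bounded Approximate Inference Error in Adversarial Contextual Bandits: A Discounted Posterior Pooling Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees under a constant inference error are known for stochastic multi-armed and linear bandits, where the posterior concentrates and eventually overwhelms the error. We study a setting with no such concentration. The policy class is arbitrary, contexts and losses are adversarial, and the learner reaches the class only through a black-box routine that approximates Gibbs posteriors within $\alpha$-divergence $\epsilon$. We determine the minimax regret exponent for every $\alpha$ and every non-vacuous $\epsilon$. It depends only on the largest posterior mass $\delta$ that the routine may drop. Define $a$ by $\pi\cot(\pi a)=\log\frac{\delta}{1-\delta}$. For $K$ actions and a class of log-cardinality $d$, the regret is $\tilde\Theta\big(T(Kd/T)^{a/(1+a)}\big)$ with bandit feedback and $\tilde\Theta\big(T(d/T)^{\min\{a,1/2\}}\big)$ with full feedback. In particular, with full feedback the optimal regret survives a variational error of exactly one bit. With bandit feedback, one bounded divergence with $\alpha<0$ preserves the optimal regret, while every $\alpha>0$ costs a power of $T$. The upper and lower bounds both follow from one Carleman-type inequality.

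## 1 Introduction

Bayesian methods for sequential decisions usually run on approximate posteriors, and the error of a method such as variational inference need not vanish with more computation. Phan et al. [20] showed that a constant error can give Thompson sampling linear regret. Huang, Lam, Meisami and Zhang [14] showed that a different algorithm can tolerate it. When two $\alpha$-divergences are bounded, their quantile method has logarithmic regret on Bernoulli bandits. A later paper treats stochastic linear bandits [15].

As [14] explains, these results rely on the posterior concentrating around a true parameter. They also concern models whose exact posterior is easy to compute. Approximate inference is most needed for large policy classes, which are rarely well specified. For such classes, exact posterior sampling in the form of Hedge [10] or Exp4 [3] has near-optimal regret on every data sequence. The posterior may never concentrate, however, and a constant sampling bias can cost a constant in every round. This leads to our question.

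*With an arbitrary policy class and no assumption on the data, what is the smallest regret achievable under a **constant** inference error?*

We answer it with matching upper and lower bounds. Consider the guarantee $KL(Q,\Pi)\le\epsilon$ between an approximation $Q$ and a posterior $\Pi$, which says that the evidence lower bound is within $\epsilon$ of the log-evidence. Put

$$a=\frac12-\frac1\pi\arctan\frac{\log(e^\epsilon-1)}{\pi}.$$

Up to logarithms, the minimax regret grows as $T^{1/(1+a)}$ with bandit feedback and as $T^{\max\{1/2,\,1-a\}}$ with full feedback.

| KL error $\epsilon$ | $0.01$ | $0.1$ | $\log 2$ | $2$ | $10$ |
|---|---|---|---|---|---|
| Exponent of $T$, bandit feedback | $0.553$ | $0.589$ | $2/3$ | $0.752$ | $0.912$ |
| Exponent of $T$, full feedback | $1/2$ | $1/2$ | $1/2$ | $0.670$ | $0.903$ |

The paper makes four contributions.

1) We give an algorithm, Pooled Discounted Posterior Sampling (PDPS), that turns any inference routine with a non-vacuous $\alpha$-divergence guarantee into a learner with polynomially sublinear regret. Its cost is polynomial in $T$ and $K$ and does not depend on the size of the class.

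2) We prove a lower bound for all learners, including those with unlimited computation and unlimited calls to the routine. It matches the upper bound in $T$, $K$ and $d$ up to logarithms.

3) We identify which errors preserve the optimal exponent $1/2$. With bandit feedback the condition is $\alpha\le0$. With full feedback, $\alpha>0$ also works, exactly when the routine can drop at most half of the posterior mass.

4) We prove a Carleman-type inequality for fractional sums with constant $C_p=e^{\pi\cot\pi p}$. The lower bound uses it at $p\approx a$ and the upper bound at $p\approx1-a$. The bounds meet because $C_aC_{1-a}=1$.

**Related Work.** The closest papers are [14, 15, 20], whose error model we adopt. They assume a well-specified stochastic model, and their negative results concern particular algorithms. Other analyses need the error to vanish in order to obtain sublinear or fast regret. These include Langevin Thompson sampling [16], ensemble sampling [21], Bayesian online prediction [18], and approximate sampling from exponential weights [4]. We know of no earlier sublinear regret bound for adversarial contextual bandits from a black-box sampler with constant error.

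Hazan and Koren [12] proved that, with only an optimization oracle, vanishing average regret against $|\Theta|$ experts takes time $\tilde\Theta(\sqrt{|\Theta|})$. For i.i.d. data such an oracle is enough [1]. Returning the posterior mode is an inference routine with KL error at most $\log|\Theta|$, so our results describe the range between optimization and exact sampling.

Several ingredients are borrowed:

- Learning over a pool of oracle outputs or sampled experts appears in [12, 19]. Our hard instance is in the spirit of [12], in that the oracle only reveals experts whose good rounds are over.
- The pool weights follow fixed-share, sleeping-expert and strongly adaptive methods [13, 6, 7], with the implicit exploration estimator of [17].
- The union bound over transcripts comes from adaptive data analysis [8].
- Our inequality uses Pólya's weighted-means proof of Carleman's inequality [11], with a discrete version of the renewal overshoot law in [9].

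## 2 Methodology

There are $K$ actions and a measurable class $\Theta$ of policies with prior $\Pi_0$. As in [3], a policy $\theta$ maps a context $x$ to a distribution $\theta(x)$ over actions. In round $t=1,\dots,T$, an adversary chooses a context $x_t$ and a loss vector $\ell_t\in[0,1]^K$, possibly depending on past actions. The learner sees $x_t$ and plays $A_t$. It then observes $\ell_t(A_t)$ under *bandit feedback*, or $\ell_t$ under *full feedback*. The regret is

$$R_d(T)=\mathbb E\left[\sup_{\rho:\,KL(\rho,\Pi_0)\le d}\ \sum_{t=1}^T\Big(\ell_t(A_t)-\int\langle\theta(x_t),\ell_t\rangle\,\rho(d\theta)\Big)\right].$$

For a uniform prior and $d=\log|\Theta|$, this is the expected regret against the best policy in hindsight. We assume $K\ge2$ and $1\le d\le T/K$.

A *dataset* $\mathcal D$ is a finite list of pairs $(x_i,c_i)$, where $x_i$ is a context already observed (possibly the current one) and $c_i\in\mathbb R^K$ is any cost vector. Its Gibbs posterior [5, 2] is

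$$\Pi_{\mathcal D}(d\theta)\propto\exp\Big(-\sum_i\langle\theta(x_i),c_i\rangle\Big)\,\Pi_0(d\theta).\tag{1}$$

An *inference routine* assigns a distribution $Q_{\mathcal D}$ to each dataset. The learner may submit datasets, obtain independent draws from $Q_{\mathcal D}$, and evaluate the drawn policies. It has no other access to $\Theta$ or $\Pi_0$.

For $\delta\in(0,1)$, write $\Lambda=\delta/(1-\delta)$ and define $a=a(\delta)\in(0,1)$ by

$$\pi\cot(\pi a)=\log\Lambda.\tag{2}$$

Set $a(0)=1$. For $p\in(0,1)$ and $j\ge0$, let

$$C_p=e^{\pi\cot\pi p},\qquad g_j=\prod_{i=1}^j\Big(1-\frac pi\Big),\qquad h_j=\prod_{i=1}^j\Big(1-\frac{1-p}i\Big),\qquad H_n=\sum_{j=0}^{n-1}h_j .$$

The sequence $g_j$ decays like $j^{-p}$ and will serve as a discount.

PDPS keeps every policy it has drawn in a pool and runs an experts algorithm on that pool. It draws new policies from a posterior that gives more weight to recent data. Time is divided into $G$ epochs, each with $n$ batches of $b$ rounds. Given accuracy parameters $\delta,q\in(0,1)$, explained in Assumption 3.1, set

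$$b=\begin{cases}\lceil K(T/(Kd))^{a/(1+a)}\rceil&\text{(bandit)},\\1&\text{(full)},\end{cases}\qquad G=\lceil d\rceil,\qquad n=\Big\lceil\frac T{bG}\Big\rceil,\qquad N=bnG,$$

$$m=\big\lceil q^{-1}(N+2)\log(K(N+1))\big\rceil,\qquad L=\log(4mN^3).$$

Let $p$ solve $\Lambda C_p=e^{-2/L}$. With full feedback, replace $p$ by $\max\{p,1/2\}$. Finally let $\gamma=1/(4L^3)$ and $\eta=\gamma/H_n$. We pad the game to $N$ rounds with zero losses, which does not change the regret.

In each round, the *pool step* chooses an action and defines an estimate $r_t(\theta)\le1$ of the advantage of any policy $\theta$ over the learner. All weights equal $1$ when a policy enters the pool.

*Pool step, bandit feedback.* Let $\lambda=1/b$. Each pool member has a weight $v_\theta$. Draw $A_t$ from $P_t\propto\sum_\theta v_\theta\,\theta(x_t)$ and set

$$\tilde P_t=\lambda\Big(\Big\lceil \frac{P_t(A_t)}\lambda\Big\rceil+1\Big),\qquad\hat\ell_t=\frac{\ell_t(A_t)}{\tilde P_t}\,\mathbf e_{A_t},\qquad r_t(\theta)=\ell_t(A_t)-\frac{3\lambda}{\tilde P_t}-\langle\theta(x_t),\hat\ell_t\rangle .$$

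Update $v_\theta\leftarrow1+v_\theta e^{\lambda r_t(\theta)}$.

*Pool step, full feedback.* Let $\lambda_j=1/(2\sqrt j)$ for $j\in[N]$. Each member has weights $v_{\theta,j}$. Draw $A_t$ from $P_t\propto\sum_{\theta,j}\lambda_jv_{\theta,j}\,\theta(x_t)$ and set

$$\hat\ell_t=\ell_t,\qquad r_t(\theta)=\frac{\lfloor N\langle P_t,\ell_t\rangle\rfloor}N-\langle\theta(x_t),\ell_t\rangle .$$

Update $v_{\theta,j}\leftarrow1+v_{\theta,j}(1+\lambda_jr_t(\theta))$.

> **Algorithm 1: Pooled Discounted Posterior Sampling (PDPS)**
>
> **Input:** $T,K,d,\delta,q$. Start with $\mu=\Pi_0$ and a pool containing the uniformly random policy.
>
> **For** each of the $G$ epochs:
>
> 1. **For** batch $s=1,\dots,n$:
>    - Run the pool step for $b$ rounds, and let $Y_s(\theta)$ be the average of $r_t(\theta)$ over them.
>    - Let $\phi_s(\theta)=\gamma\sum_{i=1}^sg_{s-i}Y_i(\theta)$ and $\Pi^{(s)}\propto e^{\phi_s}\mu$.
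>    - Add to the pool $m$ draws from the routine's approximation of $\Pi^{(s)}$.
> 2. Replace $\mu$ by the distribution proportional to $\exp\big(\eta\sum_{i=1}^nY_i\big)\mu$.

The distributions $\mu$ and $\Pi^{(s)}$ are never computed. Since $r_t(\theta)+\langle\theta(x_t),\hat\ell_t\rangle$ does not depend on $\theta$, each $\Pi^{(s)}$ has the form (1) with costs $w_t\hat\ell_t$. Here $w_t=\eta/b$ in earlier epochs and $w_t=\gamma g_{s-i}/b$ in batch $i$ of the current epoch. PDPS therefore only submits its own data with positive weights.

## 3 Theoretical Analysis

Section 3.1 reduces an $\alpha$-divergence bound to one number, and Section 3.2 states the inequality behind both regret bounds. Sections 3.3 and 3.4 give the upper and lower bounds, and Section 3.5 combines them. The proofs are in the appendices.

### 3.1 The Alpha Divergence and the Dropped Mass

We use the convention of [14]:

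$$D_\alpha(Q,\Pi)=\frac{\int (dQ)^\alpha(d\Pi)^{1-\alpha}-1}{\alpha(\alpha-1)},\qquad D_1(Q,\Pi)=KL(Q,\Pi),\qquad D_0(Q,\Pi)=KL(\Pi,Q).$$

For $0<\alpha<1$ we assume $\epsilon<1/(\alpha(1-\alpha))$, since otherwise every pair of distributions satisfies $D_\alpha\le\epsilon$. Define

$$M=\big(1+\epsilon\alpha(\alpha-1)\big)^{\frac1{1-\alpha}},\qquad\delta(\alpha,\epsilon)=\begin{cases}1-M,&\alpha>0,\\0,&\alpha\le0,\end{cases}$$

with $M=e^{-\epsilon}$ at $\alpha=1$. For $\alpha>0$, substitution in the definition gives

$$D_\alpha\big(\Pi(\cdot\mid V),\Pi\big)\le\epsilon\iff\Pi(V)\ge1-\delta(\alpha,\epsilon).\tag{3}$$

Thus $\delta(\alpha,\epsilon)$ is the posterior mass that the routine may drop entirely. PDPS needs only that larger sets are not almost dropped.

**Assumption 3.1.** For every dataset $\mathcal D$ and measurable $E\subseteq\Theta$, if $\Pi_{\mathcal D}(E)>\delta$ then $Q_{\mathcal D}(E)\ge q$.

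**Lemma 3.2.** *Suppose $D_\alpha(Q,\Pi)\le\epsilon$ and $Q(E)<q\le1/2$.*

*a) If $\alpha\ne0$, then $\Pi(E)\le\delta(\alpha,\epsilon)+Cq^\kappa$, where $C,\kappa>0$ depend only on $\alpha$ and $\epsilon$.*

*b) If $\alpha=0$, then $\Pi(E)\le(\epsilon+\log2)/\log(1/q)$.*

The cases $\alpha>1$ and $\alpha<0$ are the quantile shift bounds of [14], written for sets.

### 3.2 A Carleman Inequality for Fractional Sums

**Theorem 3.3.** *Let $p\in(0,1)$, let $0\le\tau\le n$ be integers, and let $z_1,\dots,z_\tau$ be real numbers. Put $\phi_s=\sum_{i=1}^{\min\{s,\tau\}}g_{s-i}z_i$ and $J_n=n(n+1)e^{3/(1-p)}$. Then*

$$\sum_{s=\tau+1}^ne^{\phi_s}\le C_p\Big(\sum_{s=1}^\tau e^{\phi_s}+J_n\Big).$$

The inequality has two readings.

For the learner, $s$ is time and $e^{\phi_s}$ is the posterior weight of one policy, which stops gaining on the learner at time $\tau$. The theorem limits how long that policy can continue to hold posterior mass. When $\Lambda C_p<1$, such policies cannot keep supplying a $1-\delta$ share of a large total weight.

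For the adversary, $s$ indexes policies, $\tau$ is the present time, and the $z_i$ are the learner's query. The theorem says that, for every query, policies that will be useful later carry at most $C_p$ times the mass of those that are already useless. When $C_p\le\Lambda$, the routine can drop all the useful ones.

### 3.3 Finite-Time Regret Bound for PDPS

Define

$$\mathcal R(a)=\begin{cases}T\,(Kd/T)^{a/(1+a)}&\text{(bandit feedback)},\\ T\,(d/T)^{\min\{a,1/2\}}&\text{(full feedback)}.\end{cases}$$

The values $\mathcal R(1)=\sqrt{KdT}$ and $\mathcal R(1)=\sqrt{dT}$ are the respective rates under exact inference.

**Theorem 3.4.** *Suppose Assumption 3.1 holds, and let $\mathcal L=\log\frac{KT}{q\delta(1-\delta)}$. For every policy class, prior and adversary, PDPS satisfies*

$$R_d(T)\le C\,\mathcal L^4\,\mathcal R(a(\delta)),$$

*where $C$ is an absolute constant. The numbers of draws, policy evaluations and arithmetic operations are polynomial in $T$, $K$ and $1/q$.*

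The theorem allows $\delta$ to be arbitrarily close to one. It also places no restriction on where the routine puts the rest of its mass.

### 3.4 Negative Results

Call a routine *$\delta$-truncating* if, for every dataset, $Q_{\mathcal D}=\Pi_{\mathcal D}(\cdot\mid V_{\mathcal D})$ for some set with $\Pi_{\mathcal D}(V_{\mathcal D})\ge1-\delta$.

**Theorem 3.5.** *There are absolute constants $c,C_0>0$ with the following property. Let $K\ge3$, $\delta\in(0,1)$, $\mathcal L_0=\log\frac{KT}{\delta(1-\delta)}$, and $C_0\mathcal L_0\le d\le T/K$. For every learner there are a finite policy class, a prior, a $\delta$-truncating routine and an adversary such that*

$$R_d(T)\ge c\,\mathcal L_0^{-4}\,\mathcal R(a(\delta)).$$

*This holds even if the learner makes arbitrarily many queries and receives each $Q_{\mathcal D}$ in closed form. With full feedback, the adversary is oblivious.*

### 3.5 The Minimax Regret

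Let $R^*_{\alpha,\epsilon}$ be the infimum over learners of the supremum of $R_d(T)$. The supremum is over policy classes, priors, adversaries, and routines satisfying $D_\alpha(Q_{\mathcal D},\Pi_{\mathcal D})\le\epsilon$ for all $\mathcal D$.

**Theorem 3.6.** *Fix $\alpha\in\mathbb R$ and $\epsilon>0$ as in Section 3.1, and let $a=a(\delta(\alpha,\epsilon))$. There is a constant $C$ such that the following holds for all large $T$, all $K\ge3$ and all $C\log T\le d\le T/K$. If $\alpha\ne0$, then*

$$R^*_{\alpha,\epsilon}=\begin{cases}\tilde\Theta\big(T(Kd/T)^{a/(1+a)}\big)&\text{with bandit feedback},\\ \tilde\Theta\big(T(d/T)^{\min\{a,1/2\}}\big)&\text{with full feedback}.\end{cases}$$

*The notation hides constants depending on $(\alpha,\epsilon)$ and a factor of at most $\log^4T$ on each side. If $\alpha=0$, the same holds with an additional factor $T^{O(1/\log\log T)}$ in the bandit upper bound. PDPS attains all the upper bounds at cost polynomial in $T$.*

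**Corollary 3.7.** *Let $K\ge3$ be fixed and let $d$ be polylogarithmic in $T$, within the range of Theorem 3.6.*

*a) With full feedback, $R^*_{\alpha,\epsilon}=T^{1/2+o(1)}$ if and only if $\delta(\alpha,\epsilon)\le1/2$. For $KL(Q,\Pi)\le\epsilon$, the condition is $\epsilon\le\log2$.*

*b) With bandit feedback, $R^*_{\alpha,\epsilon}=T^{1/2+o(1)}$ if and only if $\alpha\le0$.*

*c) Every exponent is strictly below one. For $KL(Q,\Pi)\le\epsilon$, both exponents are $1-(1+o(1))/\epsilon$ as $\epsilon\to\infty$.*

**Remark 3.8.** A single divergence with $\alpha<0$ can give linear regret to Thompson sampling and to the quantile methods of [14]. Theorem 3.6 shows that the same guarantee is enough for near-optimal minimax regret when the draws are pooled and tested on subsequent data. Excess mass on bad policies can be corrected this way, whereas missing mass on good policies changes the exponent.

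**Remark 3.9.** A total variation error $\delta$ implies Assumption 3.1 with parameters $(\delta+q,q)$, and a $\delta$-truncating routine has total variation error at most $\delta$. The same exponents therefore hold for total variation, with the full-feedback threshold at $1/2$. By the proof of Theorem 3.6, an error of $T^{-\kappa}$ for any fixed $\kappa>0$ already gives bandit regret $\tilde O(\sqrt{KdT})$.

## 4 Conclusions and Future Work

For black-box approximations of Gibbs posteriors, the regret exponent under a constant inference error is an explicit function of the posterior mass that may be dropped. Polynomial discounting attains this exponent, and no other use of the routine improves it.

Three questions remain. The bandit lower bound uses an adaptive adversary, so for oblivious adversaries we only place the bandit exponent between the two values in Theorem 3.6. The lower bound uses randomized policies and posteriors of the form (1), and it does not cover likelihoods with a nonlinear dependence on the action probabilities in the exponent. Finally, the number of draws made by PDPS is polynomial but large, and we have not tried to minimize it.

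## Appendix A: Remarks on the Inference Model

**Remark A.1 (Black-box access).** A learner with unlimited computation and a description of $(\Theta,\Pi_0)$ could compute (1) exactly. Some restriction on access is therefore needed for inference error to have any cost. We use the analogue of the oracle model of [12].

**Remark A.2 (Permitted queries).** The costs in (1) may have any sign and size. The lower bound therefore covers tempering, discounting, bootstrapping, loss perturbation, importance weighting and invented losses on observed contexts. The upper bound needs Assumption 3.1 only for the datasets that PDPS submits.

## Appendix B: Proofs of Results in Sections 3.1 and 3.2

**Proof of Lemma 3.2.** Let $u=Q(E)$ and $v=\Pi(E)$. By data processing, the divergence between the corresponding Bernoulli laws is at most $\epsilon$. Hence

$$u^\alpha v^{1-\alpha}+(1-u)^\alpha(1-v)^{1-\alpha}$$

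is at most $M^{1-\alpha}$ when $\alpha>1$ or $\alpha<0$, and at least $M^{1-\alpha}$ when $0<\alpha<1$. We obtain the following bounds.

- If $\alpha>1$, dropping the first term gives $1-v\ge M(1-u)^{\alpha/(\alpha-1)}$.
- If $\alpha<0$, dropping the second gives $v\le Mu^{\alpha/(\alpha-1)}$.
- If $0<\alpha<1$, then $(1-v)^{1-\alpha}\ge M^{1-\alpha}-u^\alpha$, so $1-v\ge M-u^\alpha/(1-\alpha)$.
- If $\alpha=1$, then $(1-u)\log\frac1{1-v}\le\epsilon+2\sqrt u$, because the binary entropy of $u$ is at most $2\sqrt u$.
- If $\alpha=0$, then $v\log(1/u)\le\epsilon+\log2$.

Each case gives the stated bound, since $u<q\le1/2$. ∎

We record some elementary facts. The generating functions of $g$ and $h$ are $(1-z)^{p-1}$ and $(1-z)^{-p}$. Consequently

$$\sum_{i=0}^jg_ih_{j-i}=1,\qquad H_n=\prod_{i=1}^{n-1}\Big(1+\frac pi\Big)\le en^p.\tag{4}$$

The sequence $g$ is decreasing. The inequalities $(1-1/i)^p\le1-p/i\le e^{-p/i}$ give

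$$g_j\le(j+1)^{-p}\quad(j\ge0),\qquad g_j\ge(1-p)j^{-p}\quad(j\ge1).\tag{5}$$

Finally, if $\log C_p=\log C_{p_0}-s$ with $0\le s\le2$, then

$$0\le p-p_0\le\frac s{\pi^2},\qquad\frac1{1-p}\le|\log C_{p_0}|+4.\tag{6}$$

The first part holds because the derivative of $\pi\cot\pi x$ is at most $-\pi^2$. For the second, the function $1/x-\pi\cot\pi x=\sum_{k\ge1}2x/(k^2-x^2)$ increases from $0$ to $2$ on $(0,1/2]$. Apply this at $x=1-p$ when $p\ge1/2$. The case $p<1/2$ is immediate.

**Proof of Theorem 3.3.** Set $\phi_s=0$ for $s\le0$. For integers $l\ge1$ and $j\ge0$, define

$$k_l(j)=\frac{l\,g_l\,h_j}{j+l}.$$

**Step 1: $k_l$ is a probability distribution.** Let $V\sim\mathrm{Beta}(l,1-p)$, and let $X$ have the negative binomial conditional law $\mathbb P(X=j\mid V)=h_jV^j(1-V)^p$. Since $1/\mathrm B(l,1-p)=lg_l$,

$$\mathbb P(X=j)=lg_lh_j\int_0^1v^{j+l-1}\,dv=k_l(j).$$

Next, the recurrences $lg_l=(l-p)g_{l-1}$ and $(j+p)h_j=(j+1)h_{j+1}$ give

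$$k_l(j)\,\frac{j+p}{l-p}=\frac{(j+1)\,h_{j+1}\,g_{l-1}}{(l-1)+(j+1)}.$$

Replacing $p$ by $1-p$ exchanges $g$ and $h$. The right side is therefore $k_{j+1}(l-1)$ for the parameter $1-p$, and so

$$\sum_{l\ge1}k_l(j)\,\frac{j+p}{l-p}=1\qquad\text{for every }j\ge0.\tag{7}$$

**Step 2: later values are averages of earlier values.** Let $F(z)=\sum_{i\ge l}g_iz^i$. The recurrence for $g$ makes the following expression telescope:

$$(1-z)F'(z)-(1-p)F(z)=lg_lz^{l-1}.$$

Thus $\big((1-z)^{1-p}F(z)\big)'=lg_lz^{l-1}(1-z)^{-p}$. Integrating from zero gives

$$F(z)=(1-z)^{p-1}\sum_{j\ge0}k_l(j)z^{j+l}.$$

Comparing coefficients, $g_{l+i}=\sum_{j=0}^ik_l(j)g_{i-j}$ for all $i\ge0$. It follows that

$$\phi_{\tau+l}=\sum_{j\ge0}k_l(j)\,\phi_{\tau-j}=\mathbb E\,\phi_{\tau-X}.\tag{8}$$

**Step 3: the constant.** Let $\psi$ be the digamma function. We have $h_j=\Gamma(j+p)/(\Gamma(p)\,j!)$. Differentiating $\sum_jh_jv^j=(1-v)^{-p}$ in $p$ therefore yields

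$$\mathbb E[\psi(X+p)\mid V]=\psi(p)-\log(1-V).$$

Also $\mathbb E\log(1-V)=\psi(1-p)-\psi(l+1-p)$. The reflection formula $\psi(1-p)-\psi(p)=\pi\cot\pi p$ now gives

$$\mathbb E\,\psi(X+p)=\psi(l+1-p)-\log C_p.$$

Since $\psi(u)\le\log u\le\psi(u+1)$ for $u>0$,

$$\mathbb E\log\frac{X+p}{l-p}\ge-\log C_p.\tag{9}$$

**Step 4: the boundary term.** Let $l\le n$. For $j\ge n$ we have $j+1\le j+l\le2(j+1)$. Moreover $h_j-h_{j+1}=(1-p)h_j/(j+1)$ and $h_j\to0$. Summing tails, for $j\ge n$,

$$\mathbb P(X\ge j\mid X\ge n)\le\frac{2h_j}{h_n}\le2\Big(\frac{n+1}{j+1}\Big)^{1-p}.$$

Integrating this bound and using $\tau\le n$,

$$\mathbb E[\log(X+1)\mid X\ge\tau]\le\mathbb E[\log(X+1)\mid X\ge n]\le\log(n+1)+\frac2{1-p}.$$

Since $-\log(l-p)\le1/(1-p)$, we get $\mathbb E\big[\log\frac{X+p}{l-p}\,\big|\,X\ge\tau\big]\le\log(J_n/n)$. Define $\omega(j)=(j+p)/(l-p)$ for $j<\tau$ and $\omega(j)=J_n/n$ for $j\ge\tau$. Then (9) implies $\mathbb E\log\omega(X)\ge-\log C_p$.

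**Step 5: conclusion.** By (8), Step 4 and Jensen's inequality,

$$e^{\phi_{\tau+l}}\le C_p\exp\mathbb E\big[\phi_{\tau-X}+\log\omega(X)\big]\le C_p\Big(\sum_{j=0}^{\tau-1}k_l(j)\frac{j+p}{l-p}\,e^{\phi_{\tau-j}}+\frac{J_n}n\Big).$$

Sum over $l=1,\dots,n-\tau$ and apply (7). ∎

## Appendix C: Proofs of Results in Section 3.3

We condition on the adversary's random seed, so that $(x_t,\ell_t)$ is a function of the past actions. Let $\sigma=0$ with bandit feedback and $\sigma=1/2$ with full feedback. In both cases

$$p\ge\sigma,\qquad\Lambda C_p\le e^{-2/L},\qquad Y_i\le1,\qquad1+\log n\le L.$$

Three lemmas prepare the proof.

**Lemma C.1.** *If $\theta$ enters the pool before a nonempty interval $I$ of batches begins, then $\sum_{i\in I}Y_i(\theta)\le3L|I|^\sigma$.*

*Proof.* We first show that the multiplicative part of the update does not increase the total weight. With full feedback, the choice of $P_t$ and the downward rounding give $\sum_{\theta,j}\lambda_jv_{\theta,j}r_t(\theta)\le0$, which is the claim.

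With bandit feedback, write $P=P_t(A_t)$ and $\ell=\ell_t(A_t)$, and note that $P+\lambda\le\tilde P_t\le P+2\lambda$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the $v$-weighted average of $\exp(-\lambda\langle\theta(x_t),\hat\ell_t\rangle)$ is at most

$$1-\frac{\lambda\ell P}{\tilde P_t}+\frac{\lambda^2P}{2\tilde P_t^2}\le1-\lambda\ell+\frac{5\lambda^2}{2\tilde P_t}\le\exp\Big(-\lambda\ell+\frac{3\lambda^2}{\tilde P_t}\Big).$$

So the weighted average of $e^{\lambda r_t}$ is at most $1$.

There are at most $N(1+mN)$ weights. Each adds $1$ to the total on entry and $1$ in each round. Hence every weight stays in $[1,4mN^3]=[1,e^L]$.

With bandit feedback, the weight of $\theta$ at the end of $I$ is at least $\exp\sum_{i\in I}Y_i(\theta)$, so the sum is at most $L$. With full feedback, take $j=|I|$. The bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\lambda_j\sum_{i\in I}Y_i(\theta)-\lambda_j^2|I|\le L$. The sum is thus at most $(2L+\frac12)\sqrt{|I|}$. ∎

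Fix an epoch. For each $\theta\in\Theta$, whether or not it is ever drawn, let $\tau(\theta)$ be the least $s\in[n]$ such that

$$\sum_{i\in I}Y_i(\theta)\le3L|I|^\sigma\quad\text{for all nonempty intervals }I\subseteq\{s+1,\dots,n\}.$$

Let $U_s=\{\theta:\tau(\theta)>s\}$. This set depends on the future of the game and is used only in the analysis.

**Lemma C.2.** *With probability at least $1-1/N$, we have $\Pi^{(s)}(U_s)\le\delta$ for every batch $s$ of every epoch.*

*Proof.* Define the transcript as $(A_t,\tilde P_t)_{t\le N}$ with bandit feedback and as $(A_t,\lfloor N\langle P_t,\ell_t\rangle\rfloor)_{t\le N}$ with full feedback. It takes at most $(K(N+1))^N$ values and determines all the functions $r_t$. For a fixed batch, $U_s$ therefore belongs to a deterministic family of at most that many measurable sets.

Condition on the history just before the $m$ draws that follow this batch. This fixes $\Pi^{(s)}$ and its approximation. By Assumption 3.1, a member of the family with $\Pi^{(s)}$-mass above $\delta$ is missed by all the draws with probability at most

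$$(1-q)^m\le(K(N+1))^{-(N+2)}.$$

Take a union bound over the family and the at most $N$ batches. With probability at least $1-1/N$, no such member is missed. By Lemma C.1, the realized set $U_s$ is missed by all $m$ draws, so its mass is at most $\delta$. ∎

**Lemma C.3.** *On the event of Lemma C.2, every epoch, with its initial distribution $\mu$, satisfies*

$$\int\exp\Big(\eta\sum_{i=1}^nY_i\Big)d\mu\le Z:=\frac{LJ_n}\delta .$$

*Proof.* **Step 1: one policy.** Fix $\theta$, write $\tau=\tau(\theta)$, and let $s\ge\tau$. The definition of $\tau$ and the bound $Y_\tau\le1$ give

$$\sum_{i=s-j}^sY_i\le4L(j+1)^\sigma\qquad(0\le j\le s-\tau).$$

Because $g$ is positive and decreasing, summation by parts yields

$$\sum_{i=\tau}^sg_{s-i}Y_i\le4L\Big(1+\sum_{j=1}^{s-\tau}g_j\big((j+1)^\sigma-j^\sigma\big)\Big)\le4L\sum_{j=0}^{n-1}(j+1)^{\sigma-p-1}\le4L^2.$$

Here we used (5), the inequality $(j+1)^\sigma-j^\sigma\le(j+1)^{\sigma-1}$, and $p\ge\sigma$. Hence $\phi_s\le\gamma\sum_{i<\tau}g_{s-i}Y_i+1/L$ for $s\ge\tau$. Apply Theorem 3.3 with $\tau-1$ in place of $\tau$ and $z_i=\gamma Y_i$ to get

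$$\sum_{s=\tau}^ne^{\phi_s}\le e^{1/L}C_p\Big(\sum_{s=1}^{\tau-1}e^{\phi_s}+J_n\Big).\tag{10}$$

**Step 2: all policies.** Define the finite quantities

$$W_-=\sum_{s=1}^n\int_{U_s}e^{\phi_s}d\mu,\qquad W_+=\sum_{s=1}^n\int_{\Theta\setminus U_s}e^{\phi_s}d\mu .$$

Lemma C.2 gives $W_-\le\Lambda W_+$. Integrating (10) gives

$$W_+\le e^{1/L}C_p(W_-+J_n)\le e^{-1/L}(W_++J_n/\Lambda).$$

Therefore $W_+\le LJ_n/\Lambda$, and $W_-+W_+\le(1+\Lambda)LJ_n/\Lambda=Z$.

**Step 3: removing the discount.** By (4),

$$\eta\sum_{i=1}^nY_i=\frac1{H_n}\sum_{s=1}^nh_{n-s}\phi_s\le\max_{s\le n}\phi_s.$$

So $\exp(\eta\sum_iY_i)\le\sum_se^{\phi_s}$, and the right side has integral $W_-+W_+$. ∎

**Proof of Theorem 3.4.** We use the Donsker–Varadhan inequality $\int f\,d\rho\le KL(\rho,\Pi_0)+\log\int e^fd\Pi_0$. All suprema are over $\rho$ with $KL(\rho,\Pi_0)\le d$.

**Step 1: combining the epochs.** The normalizing constants of the successive updates of $\mu$ multiply. On the event of Lemma C.2, Lemma C.3 therefore gives

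$$\int\exp\Big(\frac\eta b\sum_{t=1}^Nr_t\Big)d\Pi_0\le Z^G.$$

Off that event, we still have $\sum_tr_t\le N$. Hence

$$\mathbb E\sup_\rho\int\sum_{t=1}^Nr_t\,d\rho\le\frac b\eta(d+G\log Z)+1.\tag{11}$$

**Step 2: from estimated advantage to regret.** With full feedback, the rounding costs at most $1$ in total, and $\sum_t(\ell_t(A_t)-\langle P_t,\ell_t\rangle)$ has mean zero. So $R_d(T)$ exceeds the left side of (11) by at most $1$.

With bandit feedback,

$$\ell_t(A_t)-\langle\theta(x_t),\ell_t\rangle=r_t(\theta)+\frac{3\lambda}{\tilde P_t}+\langle\theta(x_t),\hat\ell_t-\ell_t\rangle.$$

The middle terms have total expectation at most $3KN/b$. For $z\in[0,1]$ and $P>0$ we have $\exp\big(\lambda z/(P+\lambda)\big)\le1+\lambda z/P$. Conditionally on the past, it follows that

$$\mathbb E\,e^{\lambda\langle\theta(x_t),\hat\ell_t\rangle}\le1+\lambda\langle\theta(x_t),\ell_t\rangle\le e^{\lambda\langle\theta(x_t),\ell_t\rangle}.$$

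Thus $\mathbb E\int\exp\big(\lambda\sum_t\langle\theta(x_t),\hat\ell_t-\ell_t\rangle\big)d\Pi_0\le1$. By the Donsker–Varadhan and Jensen inequalities, the last terms contribute at most $bd$, including the supremum over $\rho$. So $R_d(T)$ exceeds the left side of (11) by at most $3KN/b+bd$.

**Step 3: the parameters.** In both cases $bG\le4T$, so $N\le5T$ and $L=O(\mathcal L)$. Since $C_{1-a}=1/\Lambda$, inequality (6) with $p_0=1-a$ gives $1/(1-p)=O(\mathcal L)$, and hence $\log Z=O(\mathcal L)$. It also gives $n^p\le e\,n^{\max\{1-a,\sigma\}}$. By (4), $1/\eta\le4eL^3n^p$. The right side of (11) is therefore

$$O\big(\mathcal L^4\,bd\,n^{\max\{1-a,\sigma\}}\big).$$

With full feedback, $b=1$ and $n\le2T/d$, which proves the claim. With bandit feedback, let $\varrho=Kd/T$. Then

$$bd\le2T\varrho^{1/(1+a)},\qquad n\le2\varrho^{-1/(1+a)},\qquad K/b\le\varrho^{a/(1+a)}.$$

Both $bd\,n^{1-a}$ and $KN/b$ are thus $O(T\varrho^{a/(1+a)})$, as required.

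The bound on the cost holds because the pool has at most $1+mN$ members. ∎

## Appendix D: Proofs of Results in Sections 3.4 and 3.5

**Proof of Theorem 3.5.** In this proof, $\gtrsim$ hides absolute constants. Let $a=a(\delta)$ and $\zeta=1/\mathcal L_0\le1/2$. Choose $p$ so that $C_p=e^{-3\zeta}\Lambda$. By (5) and (6), $1/(1-p)=O(\mathcal L_0)$ and

$$g_n\gtrsim\mathcal L_0^{-1}n^{-a}\qquad(1\le n\le T).\tag{12}$$

Choose the absolute constant $C_0\ge1$ so that $\log(J_{n+1}+n+1)\le C_0\mathcal L_0$ for all $n\le T$. Set $G=\lfloor d/(C_0\mathcal L_0)\rfloor\gtrsim d/\mathcal L_0$. The integer $n\le T$ is chosen in Steps 4 and 5.

**Step 1: the instance.** Name the actions $0,1,\dots,K'$, where $K'=K-1$, and call the nonzero actions *risky*. The contexts are the pairs $(i,k)\in[G]\times[n]$ in lexicographic order, followed by one terminal context. We call $i$ the *block*.

Each pair has an independent label $y_{i,k}$, uniform on $[K']$. At that context, action $0$ has loss $1/4$, action $y_{i,k}$ has loss $0$, and the other actions have loss $1$. At the terminal context all losses are $1/4$ and all policies play $0$.

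Let $\nu$ be the distribution on actions with $\nu(0)=1-\zeta$ and $\nu(j)=\zeta/K'$ for $j\ge1$. Put

$$w_*=2\log(K/\zeta),\qquad\beta=\zeta/w_*.$$

Then $\mathcal L_0^{-2}\lesssim\beta\le1/2$. For every $w\in\mathbb R^K$ with $w(0)=0$ and every risky $y$,

$$\sum_j\nu(j)e^{w(j)}\ge e^{-3\zeta}e^{\beta w(y)}.\tag{13}$$

Indeed, if $w(y)\le w_*$, the right side is at most $e^{-2\zeta}\le\nu(0)$. Otherwise the left side is at least $(\zeta/K)e^{w(y)}\ge e^{w(y)/2}\ge e^{\beta w(y)}$.

Given the labels, the prior generates a policy block by block, starting from block $1$. On entering block $i$, draw $u\in\{0,1,\dots,n+1\}$ with probabilities proportional to $(J_{n+1},1,\dots,1)$.

- At each context $(i,k)$ with $k<u$, the policy plays $y_{i,k}$ with probability $\beta g_{u-k}$ and plays $0$ otherwise.
- If $u\le n$, the policy *stops at* $(i,u)$. When $u\ge1$, it plays one fixed action at $(i,u)$, drawn from $\nu$ as part of its description. It plays $0$ at all later contexts.
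- If $u=n+1$, the policy continues to the next block.

Let $\Theta$ be the finite set of these descriptions. The policy $\theta^*$ that never stops has prior mass $(J_{n+1}+n+1)^{-G}\ge e^{-d}$, so it is an admissible comparator. Its loss at each nonterminal context is at most $(1-\beta g_n)/4$.

**Step 2: the routine.** If $\mathcal D$ contains the terminal context, let $V_{\mathcal D}=\Theta$. Otherwise let $(i,k)$ be the latest context in $\mathcal D$, with $(i,k)=(1,0)$ for the empty dataset. Let $V_{\mathcal D}$ consist of the policies that stop at or before $(i,k)$. Set $Q_{\mathcal D}=\Pi_{\mathcal D}(\cdot\mid V_{\mathcal D})$.

We claim that this routine is $\delta$-truncating. Merge the entries of $\mathcal D$ that share a context, and shift each cost vector by a constant. The likelihood in (1) then becomes $\exp\sum_x\langle\theta(x),w_x\rangle$, with $w_x(0)=0$ for all $x$ and $w_x=0$ after $(i,k)$. Put

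$$z_l=\beta\,w_{(i,l)}(y_{i,l})\quad(l\le k),\qquad\phi_u=\sum_{l=1}^{\min\{u,k\}}g_{u-l}z_l.$$

All policies that enter block $i$ agree on the earlier blocks. Up to a common factor, their posterior masses, grouped by the value of $u$ in block $i$, are as follows.

- The group $u=0$ has mass $J_{n+1}$.
- A group with $1\le u\le k$ has mass $e^{\phi_u-z_u}\sum_j\nu(j)e^{w_{(i,u)}(j)}$. By (13), this is at least $e^{-3\zeta}e^{\phi_u}$.
- A group with $u>k$ has mass $e^{\phi_u}$.

The groups with $u>k$ make up exactly $\Theta\setminus V_{\mathcal D}$. Theorem 3.3, with $\tau=k$ and $n+1$ in place of $n$, gives

$$\Pi_{\mathcal D}(\Theta\setminus V_{\mathcal D})\le e^{3\zeta}C_p\,\Pi_{\mathcal D}(V_{\mathcal D})=\Lambda\,\Pi_{\mathcal D}(V_{\mathcal D}).$$

Hence $\Pi_{\mathcal D}(V_{\mathcal D})\ge1-\delta$.

**Step 3: the routine does not reveal the current label.** A policy in $V_{\mathcal D}$, viewed as a function on all contexts, involves only labels strictly before $(i,k)$. Its prior mass involves no labels. So $Q_{\mathcal D}$ and all the policies in its support are determined by $\mathcal D$ and those earlier labels. When contexts are presented in order, the answer to every query is therefore a function of the query and the labels before the current context.

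**Step 4: full feedback.** Take $n=\lfloor T/G\rfloor$. Present each nonterminal context once, and then repeat the terminal context. By Step 3, each action is independent of the current label. A risky action has expected loss $1-1/K'\ge1/2$ at a nonterminal context, so the learner's expected loss is at least $1/4$ in every round. By (12), the regret averaged over labels is at least

$$\frac{nG\beta g_n}4\gtrsim\mathcal L_0^{-3}\,T\,(G/T)^a\gtrsim\mathcal L_0^{-4}\,T\,(d/T)^a.$$

Some fixed choice of labels achieves this bound, which settles the case $a\le1/2$.

For $a>1/2$, use the classical instance with exact inference, which is also $\delta$-truncating. Take $\lfloor d\rfloor$ contexts and a uniform prior on all maps from them to two fixed actions. Present each context $\lfloor T/\lfloor d\rfloor\rfloor$ times with independent fair Bernoulli losses, and give any remaining rounds zero loss. Khintchine's inequality gives expected regret $\gtrsim\sqrt{T/d}$ per context, and so $\gtrsim\sqrt{dT}$ in total.

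**Step 5: bandit feedback.** Let $\varrho=Kd/T$ and $n=\lceil\varrho^{-1/(1+a)}\rceil$. The adversary repeats each nonterminal context until the learner plays its label, and then moves to the next context. Let $S\le nG$ be the number of labels found by time $T$.

Consider one nonterminal context. Condition on the earlier labels and on the random seeds of the learner and the sampler. These determine whether and when the context is reached. By Step 3, until the label is found, the learner follows a fixed sequence of actions. This is the sequence it would play up to time $T$ if every risky action returned loss $1$.

Suppose that the sequence contains $j$ distinct risky actions. The label is found with probability $j/K'$. The expected number of unsuccessful risky plays is at least

$$\sum_{l=1}^j\Big(1-\frac l{K'}\Big)\ge\frac j{K'}\cdot\frac{K'-1}2.$$

Relative to action $0$, an unsuccessful play costs $3/4$ and the single successful play saves $1/4$. The expected excess loss at this context is therefore at least

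$$\frac j{K'}\Big(\frac{3(K'-1)}8-\frac14\Big)\ge\frac j{K'}\cdot\frac K{24}.$$

Summing over contexts, the learner's expected loss is at least $T/4+K\,\mathbb E[S]/24$.

The total loss of $\theta^*$ is always at most $T/4$. When $S<nG$, the terminal context is never reached, and that loss is at most $T(1-\beta g_n)/4$. So the regret averaged over labels is at least

$$\frac{KnG}{24}\,\mathbb P(S=nG)+\frac{\beta g_nT}4\,\mathbb P(S<nG)\ge\min\Big\{\frac{KnG}{24},\frac{\beta g_nT}4\Big\}.$$

We have $KnG\gtrsim\mathcal L_0^{-1}T\varrho^{a/(1+a)}$, and (12) gives $\beta g_nT\gtrsim\mathcal L_0^{-3}T\varrho^{a/(1+a)}$. Fixing the labels completes the proof. ∎

**Proof of Theorem 3.6.** For the upper bounds, take $q=1/T$.

If $\alpha\ne0$, Lemma 3.2 gives Assumption 3.1 with $\delta_T=\delta(\alpha,\epsilon)+CT^{-\kappa}$, and $\mathcal L=O(\log T)$ for large $T$. When $\alpha>0$, the function $a(\cdot)$ is smooth near $\delta(\alpha,\epsilon)\in(0,1)$, so $a-a(\delta_T)=O(T^{-\kappa})$. When $\alpha<0$, equation (2) and the inequality $\pi\cot\pi x\le1/x$ give

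$$1-a(\delta_T)\le\frac1{\log((1-\delta_T)/\delta_T)},\tag{14}$$

which is $O(1/\log T)$. In both cases $\mathcal R(a(\delta_T))=O(\mathcal R(a))$, and Theorem 3.4 applies.

If $\alpha=0$, take $\delta_T=(\epsilon+\log2)/\log T$. Then (14) gives $1-a(\delta_T)=O(1/\log\log T)$. For large $T$, this leaves the full-feedback rate unchanged and multiplies the bandit rate by $T^{O(1/\log\log T)}$.

For $\alpha>0$, the lower bounds follow from Theorem 3.5 and (3). For $\alpha\le0$, they hold already under exact inference. The full-feedback instance is the one at the end of Step 4. For bandit feedback we use [3, Theorem 5.1]. It gives, for every $K\ge2$ and horizon $T'$, a distribution over loss sequences on which every $K$-armed bandit algorithm has expected regret at least $\min\{\sqrt{KT'},T'\}/20$. Place independent copies on $d'=\lfloor d/\log K\rfloor$ contexts, with $T'=\lfloor T/d'\rfloor\ge K$ and a uniform prior on all $K^{d'}$ deterministic policies. The total regret is $\Omega(\sqrt{KdT/\log K})$. ∎

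**Proof of Corollary 3.7.** The exponents of $T$ are $1/(1+a)$ and $\max\{1/2,1-a\}$. By (2), $a\ge1/2$ exactly when $\delta\le1/2$, and $a=1$ exactly when $\delta=0$. Also $a>0$ whenever $\delta<1$. For $\alpha=1$ we have $\delta=1-e^{-\epsilon}$ and $\pi\cot\pi a=\log(e^\epsilon-1)$. This gives the threshold $\epsilon=\log2$, and $a=(1+o(1))/\epsilon$ as $\epsilon\to\infty$. ∎
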